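# Smoothed Polynomial Bounds for Forced Solution Repair and Bounds Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Repairing a solution by propagation can take time proportional to the size $U$ of the domains. Predicting the outcome is NP-hard, even for binary linear inequalities. We show that this slow convergence disappears when the constraints are independently perturbed, in their right-hand sides, in their nonzero coefficients, or by translations. We count the passes of the usual queue up to the exact fixpoint. Our bounds are polynomial in the size of the network, in $\log U$, and in the maximum density $\phi$ of the noise.

For binary constraints that are monotone in each variable, linear or not, the longest repair over all feasible solutions and all moves has polynomial expected length. Under right-hand side noise, one ternary inequality is enough to defeat this uniform bound.

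For constraints of any arity, we prove a polynomial expected bound from any start chosen independently of the noise. Such a bound also holds on average over the feasible solutions, for moves that do not depend on the noise, and on average over the nodes of a complete search with a fixed branching tree. Consistent precedence constraints may be left unperturbed. The results concern forced bound reductions: they do not bound the number of random choices made when a constraint has several repairs.

**Keywords:** Constraint propagation – Repair algorithm – Slow convergence – Smoothed analysis – Local search

## 1 Introduction

Constraint solvers narrow the bounds of their variables one constraint at a time, until no bound moves. Blaise, Artigues and Benoist [6] turned this mechanism into a repair procedure for local search. A move is applied to a feasible solution, violated constraints are treated in queue order, and no variable may reverse its direction. They proved that every repair is forced when the constraints are binary, biconvex and path-connected. On integer variables, the procedure then succeeds whenever the move admits a feasible extension. Its usefulness also depends on its speed, for which they give no bound.

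There is no good worst-case bound. On the domain $\{0,\dots,U\}$, bounds can advance one unit at a time, which takes time exponential in the encoding length. Building on Lagarias [9], Bordeaux *et al.* [7] proved that deciding whether the fixpoint is non-empty is NP-complete, already for binary linear inequalities. A feasible starting point does not help (Example 1). For such inequalities, pseudo-polynomial algorithms are known [3]. Linear programming computes the fixpoint of linear constraints when the variables are real or the coefficients are units [5, 7]. These results do not explain why the plain algorithm is usually fast on large integer domains.

We give such an explanation through smoothed analysis. Consider $n$ variables and $m$ constraints, each variable occurring in some constraint. A pass over the queue filters each constraint at most once. Suppose that the constraints are scaled to have slope at most 1 in each variable, and that each right-hand side receives independent noise of density at most $\phi/U$. We obtain the following results.

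- For binary monotone constraints, the expected **maximum** number of passes, over all feasible solutions and all moves, is $O(\phi nm\log^2U)$. The solver may therefore choose its moves after seeing the perturbed data (Theorem 1).
- With one ternary inequality, this maximum can be $\Omega(U)$ for every outcome of the noise (Proposition 1).
- For constraints of any arity, including disjunctions and nonlinear constraints, the forced reductions from a fixed start take $O(\phi nm\log U)$ expected passes. The bound is $O(\phi n^2m\log^2U)$ on average over the feasible solutions, for moves independent of the noise, or over the nodes of a complete search with a fixed branching tree (Theorem 2).

Similar bounds hold when only the nonzero coefficients of linear inequalities are perturbed, each by a small relative amount. They also hold when arbitrary monotone constraints are randomly translated.

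Smoothed analysis is due to Spielman and Teng [13]. We use the bounded-density noise of Beier and Vöcking [4]. They showed, as did Röglin and Vöcking [12] for integer variables, how pseudo-polynomial algorithms yield smoothed polynomial ones. In that work the domains are small and the algorithm is redesigned to run on rounded data. Here the domains are exponentially large and the algorithm is left unchanged. Bach *et al.* [2] perturb bounds and right-hand sides to analyze the simplex method. The closest work is that of Loff and Skomra [10, 11] on policy iteration and value iteration for deterministic discounted and mean-payoff games, which relies on a condition number specific to these games. Our analysis allows arbitrary constraints together with integer rounding, which is the source of the hardness in [7].

Section 2 defines the algorithm and the perturbations. Sections 3, 4 and 5 treat binary, ternary and general constraints. Section 6 shows that consistent precedences need no perturbation.

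## 2 Propagation mechanism: definitions and general algorithm

### 2.1 Filtering and propagation

Each variable $X$ has a finite domain $D_X\subset\mathbb R$. We identify a constraint with the set of assignments satisfying it.

**Definition 1** (Literal, box). *A literal is a variable $X$ or its opposite $-X$, whose domain is $-D_X$. A box is a product of intervals of the domains. For a non-empty box $B$, the least value of the literal $w$ in $B$ is denoted $\ell_w(B)$.*

An upper bound on $X$ is thus a lower bound on $-X$.

**Definition 2** (Scenario, filtering). *A scenario consists of an initial box $B_0$ and a threshold $r_w\in D_w$ for each literal $w$. The filtering $T_C(B)$ of a box by a constraint is empty if $B\cap C$ is empty. Otherwise, for each literal $w$, the least value of $w$ in $B\cap C$ is recorded as its new lower bound if it exceeds $r_w$. The position of $w$ is $y_w(B)=\max(\ell_w(B),r_w)$.*

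A filtering with a non-empty result changes the box exactly when it raises a position. Two kinds of scenarios are of interest.

- In a **plain scenario**, $r_w=\min D_w$. Every reduction is recorded, and we obtain ordinary bounds propagation.
- In a **repair scenario**, $r_w$ is the value of $w$ in a feasible solution $S_0$. The current solution is the point of the box closest to $S_0$, and a reduction is recorded only if it excludes the current value. A move restricts each moved variable to the half-line that starts at its new value. More generally, we allow any box $B_0$.

The second kind is the half bound consistency of [6]. Their procedure coincides with Algorithm 1 as long as it makes no random choice.

**Algorithm 1** Propagation from a scenario

```
B ← B0
q ← first-in first-out queue containing every constraint that can modify B0
while q is not empty and B is not empty do
    C ← q.pop()
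    B ← T_C(B)
    append to q the other constraints on the modified variables,
        unless they are already in q
end while
```

The first *pass* treats the initial queue. Each later pass treats the constraints appended during the previous one.

**Property 1.** We have $T_C(B)\subseteq B$ and $T_C(T_C(B))=T_C(B)$. If $B'\subseteq B$ and $C'\subseteq C$, then $T_{C'}(B')\subseteq T_C(B)$.

*Proof.* Filtering only raises bounds and preserves $B\cap C$, which gives the first two claims. Shrinking $B$ or $C$ can only raise the computed least values, and a value above its threshold then stays above it. □

A *round* applies all constraints simultaneously: $T(B)=\bigcap_C T_C(B)$. Let $B_{t+1}=T(B_t)$, and let $\tau$ be the first $t$ with $B_{t+1}=B_t$. The next lemma is standard (see [1] for the general framework). It allows us to count rounds instead of passes.

**Lemma 1.** *$B_\tau$ is the largest box contained in $B_0$ that is fixed by $T$. Algorithm 1 reaches it and stops after at most $\tau+1$ passes.*

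*Proof.* By Property 1, a fixed box contained in $B_0$ is contained in every $B_t$. For the same reason, the box of Algorithm 1 always contains $B_\tau$.

A constraint outside the queue has no effect on the current box. Hence a pass that starts from $B$ ends inside $T_C(B)$ for every $C$. After $t$ passes, the box therefore lies in $B_t$. After $\tau$ passes it equals $B_\tau$, and one more pass empties the queue. □

**Example 1.** Take $(U+1)X\le UY$ and $Y\le X$ on $\{0,\dots,U\}$, with $S_0=(0,0)$. After the move $X\leftarrow1$, the two variables push each other one unit at a time, and failure is detected after about $2U$ filterings.

More generally, the inequalities $|\alpha_iQ-P_i|\le\eta$ are satisfied at the origin. The move $Q\leftarrow1$ can be repaired exactly when the rationals $\alpha_i\in[0,1]$ have a simultaneous approximation of this quality with $1\le Q\le U$. Deciding this is NP-complete [9].

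### 2.2 Perturbations

We measure each variable on a *scale*, that is, a strictly increasing map $\gamma_X:D_X\to\mathbb R$. We set $\gamma_{-X}(-x)=-\gamma_X(x)$. Let $h\ge1$ be an upper bound on the length of the range of every scale. Let $g\le1/2$ be a positive lower bound on the gaps between consecutive values on these scales. Put
$$K=\lceil\log_2(h/g)\rceil .$$
Every number in $[g,1/2]$ lies in $(2^{-k-1},2^{-k}]$ for some $k\in\{1,\dots,K\}$.

**Definition 3** (Perturbed network). *Each constraint depends on its own real parameters. There are $p$ parameters in total, written $\theta=(\theta_1,\dots,\theta_p)$. They are independent, with densities at most $\phi\ge1$. We write $\theta-\varepsilon$ for the vector obtained by subtracting $\varepsilon$ from every parameter, and we require two conditions.*

- **(P1)** *Increasing a parameter can only shrink its constraint.*
- **(P2)** *Let $0<\varepsilon\le1/2$. If $x\in C(\theta)$, and $x'$ is obtained from $x$ by moving one variable by at most $\varepsilon$ on its scale, then $x'\in C(\theta-\varepsilon)$.*

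Here are three models on the domain $\{0,\dots,U\}$, with $U\ge2$. In all three, $g=1/U$ and $K=O(\log U)$.

**(a) Right-hand sides.** A constraint reads $q(x)\le b-\theta U$, where moving one variable by $d$ changes $q$ by at most $|d|$. This covers linear inequalities whose coefficients are scaled into $[-1,1]$. It also covers their disjunctions, by taking a minimum. We use $\gamma(x)=x/U$, so that $h=1$ and $p=m$.

**(b) Coefficients.** In a linear inequality $\sum_X a_XX\le b$, each positive coefficient is multiplied by its own factor $e^{\theta}$, and each negative one by its own factor $e^{-\theta}$. Zero coefficients and right-hand sides are untouched. We use $\gamma(x)=\ln x$ for $x\ge1$, and $\gamma(0)=-1$. Thus $h=1+\ln U$, and $p$ is the number of nonzero coefficients.

A move of size at most $\varepsilon\le1/2$ on this scale multiplies a nonzero value by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. The change of coefficient compensates for it, so (P2) holds. Factors uniform in $[1-\sigma,1+\sigma]$, with $\sigma\le1/2$, give $\phi\le1/\sigma$.

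**(c) Translations.** Let $w_1,\dots,w_k$ be literals, and let $\widehat C\subseteq\mathbb R^k$ be any set closed under decreasing coordinates. The constraint reads $(w_j+\theta_jU)_j\in\widehat C$. No regularity of its boundary is required. We use $\gamma(x)=x/U$, so that $h=1$ and $p$ is the sum of the arities.

All our random quantities are determined by the finitely many monotone events $x\in C(\theta)$, so they are measurable. Randomness enters only through the following lemma, which uses the usual device of revealing one parameter last, as in [4].

**Lemma 2.** *Let $G:\mathbb R^p\to[0,M]$ be non-increasing in each coordinate. If $\theta'$ is obtained from $\theta$ by subtracting $\varepsilon$ from a fixed set of $j$ coordinates, then*
$$\mathbb E[G(\theta')-G(\theta)]\le j\phi\varepsilon M .$$

*Proof.* Shift the coordinates one at a time. At each step, condition on the other coordinates. This leaves a non-increasing function $G_1:\mathbb R\to[0,M]$, which satisfies $\int(G_1(u-\varepsilon)-G_1(u))\,du\le\varepsilon M$. The integrand is non-negative and the density is at most $\phi$. □

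## 3 Repair time for binary constraints on numeric variables

**Definition 4** (Monotone constraint). *A constraint on two variables $X$ and $Y$ is monotone if there are literals $w\in\{X,-X\}$ and $z\in\{Y,-Y\}$ such that, for every $\theta$, decreasing $w$ or $z$ preserves feasibility.*

*Remark 1.* Binary linear inequalities are monotone. A biconvex path-connected constraint on integer variables (compare the connected row-convex constraints of [8]) is the intersection of four monotone constraints. For each of the four closed quadrants, take the set of points that have a feasible point in that quadrant.

To see this, consider a point in all four sets. By Lemma 1 of [6], a feasible path joins its north-west and north-east witnesses without passing below it. There is thus a feasible point vertically above it, possibly equal to it. Likewise there is one below it, and biconvexity makes the point feasible. This section therefore covers these constraints, once their four parts are posted and perturbed separately.

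Throughout this section, all constraints are binary and monotone. Let $\tau^*(\theta)$ be the **maximum** of $\tau$ over all plain scenarios and all repair scenarios of the perturbed network.

### 3.1 Return maps

We build a directed graph on the $2n$ literals. A constraint that is monotone with respect to $w$ and $z$ gives an arc $e:w\to-z$, with the map
$$f_e(a)=\min\{-c:\ c\in D_z,\ (w,z)=(a,c)\text{ satisfies the constraint}\}.$$
It also gives the symmetric arc $z\to-w$. We use the conventions $\min\emptyset=\infty$ and $f_e(\infty)=\infty$. Each $f_e$ is non-decreasing in $a$ and in $\theta$. For a walk $P$, let $f_P$ be the composition of its maps. We write $y_w(t)$ for $y_w(B_t)$.

**Property 2.** In a plain or repair scenario, if $B_{t+1}\ne\emptyset$, then for every literal $v$,
$$y_v(t+1)=\max\Big\{y_v(t),\ \max_{e:w\to v}f_e(y_w(t))\Big\}.\tag{1}$$

*Proof.* Let $C$ be monotone with respect to $w$ and $z$, and let $e$ be its arc $w\to-z$. The set $B_t\cap C$ is non-empty, so it contains a point with $w=\ell_w$ and $z=\ell_z$. Filtering therefore leaves these two bounds unchanged. The least value of $-z$ in $B_t\cap C$ is $\max(\ell_{-z},f_e(\ell_w))$, so the position of $-z$ becomes $\max(y_{-z},f_e(\ell_w))$.

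If $\ell_w\ne y_w$, we are in a repair scenario and $\ell_w<y_w=r_w$. Since $S_0$ satisfies $C$,
$$f_e(\ell_w)\le f_e(y_w)\le r_{-z}\le y_{-z}.$$
Thus $\ell_w$ can be replaced by $y_w$ in all cases. □

**Definition 5** (Return map). *Let $L=2n+1$. For $a\in D_w$, let $F_w(a)$ be the maximum of $a$ and of the values $f_P(a)$, over the closed walks $P$ from $w$ to $w$ with at most $L$ arcs. The gain at $a$ is*
$$d_w(a)=\gamma_w(F_w(a))-\gamma_w(a),$$
*and is infinite if $F_w(a)$ is. Writing $a^+$ for the successor of $a$ in $D_w$, we set*
$$\kappa=\sum_w\ \sum_{a:\ 0<d_w(a)<\infty}\frac{\gamma_w(a^+)-\gamma_w(a)}{d_w(a)} .$$

Each term of $\kappa$ is a distance divided by a speed. The number $\kappa$ depends on $\theta$ but not on the scenario, which is what makes a uniform bound possible.

**Lemma 3.** *For every $\theta$, we have $\tau^*\le(K+3)L\,(3\kappa+1)$.*

*Proof.* Fix a scenario, and let $W=(K+3)L$. Suppose that $t+W<\tau$. All boxes up to time $t+W$ are then non-empty, and each of these rounds raises a position. We show that the values crossed between times $t$ and $t+W$ contribute at least $1/3$ to $\kappa$.

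1. *Some literal has a positive gain.* Suppose that $y_v$ increases from time $j\ge1$ to time $j+1$. By (1), $y_v(j+1)=f_e(y_w(j))$ for some arc $e:w\to v$. Moreover, $y_w$ increased from time $j-1$ to time $j$, since otherwise $y_v$ would have reached this value one round earlier.

   Tracing back from time $t+L$ gives a walk $w_1,\dots,w_L$. Each $w_i$ increases at time $t+i$, and each new value is the image of the previous one under the corresponding arc. As $L>2n$, we have $w_i=w_j=w$ for some $i<j$. The value $a_0=y_w(t+i)$ satisfies $F_w(a_0)\ge y_w(t+j)>a_0$.

2. *The gain cannot keep doubling.* Let $a_{k+1}=F_w(a_k)$. By (1), we have $y_w(t+i+kL)\ge a_k$ for $k\le K+2$, so these values are finite.

   Put $\delta_k=d_w(a_k)$. Then $\delta_0\ge g$, and $\delta_k\le h\le2^Kg$ for $k\le K+1$. Hence there is a first index $k\le K$ with $\delta_{k+1}\le2\delta_k$, and for this index $\delta_k>0$.

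3. *A whole interval has small gain.* Let $a_k\le a<a_{k+1}$. Since $F_w$ is non-decreasing,
$$a<a_{k+1}\le F_w(a)\le a_{k+2}.$$
   Thus $0<d_w(a)\le\delta_k+\delta_{k+1}\le3\delta_k$. The numerators of the corresponding terms of $\kappa$ sum to $\delta_k$, so these terms sum to at least $1/3$.

The values $a$ of step 3 satisfy $y_w(t)\le a<y_w(t+W)$. Positions never decrease, so the times $t=0,W,2W,\dots$ use disjoint sets of terms. At least $\tau/W-1$ of these times satisfy $t+W<\tau$. Therefore $\tau/W-1\le3\kappa$. □

### 3.2 A bound for all solutions and all moves

**Theorem 1.** *In a perturbed network of binary monotone constraints,*
$$\mathbb E[\tau^*]\le(K+3)(2n+1)\,(1+12nh+24\phi phK).$$
*If every variable occurs in a constraint, this is $O(\phi nm\log^2U)$ in models (a) and (c), and $O(\phi nm\log^3U)$ in model (b).*

*Proof.* Fix a literal $w$ and a value $a\in D_w$. Let $p_w$ be the number of parameters of the constraints that contain the variable of $w$. We claim that for $0<\varepsilon\le1/2$,
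$$\Pr[0<d_w(a)\le\varepsilon]\le\phi p_w\varepsilon.\tag{2}$$

Suppose that $0<d_w(a)\le\varepsilon$ at $\theta$. Obtain $\theta'$ by subtracting $\varepsilon$ from these $p_w$ parameters. Let $P$ be a closed walk counted in $F_w$, with last arc $e$. Let $c$ be the value computed along $P$ just before $e$, at $\theta$.

The value $f_e^\theta(c)$ is at most $F^\theta_w(a)$, so it exceeds $a$ by at most $\varepsilon$ on the scale of $w$. By (P1) and (P2), $f_e^{\theta'}(c)\le a$. The earlier maps of $P$ can only decrease when $\theta$ is replaced by $\theta'$. Hence $f_P^{\theta'}(a)\le a$.

This holds for every $P$, so $F_w^{\theta'}(a)=a$. The indicator of the event $F_w(a)=a$ is non-increasing in the parameters. It equals 0 at $\theta$ and 1 at $\theta'$, so Lemma 2 gives (2).

A positive gain is at least $g$. Splitting the finite positive gains into dyadic ranges and using (2),
$$\mathbb E\left[\frac{\mathbf 1_{0<d_w(a)<\infty}}{d_w(a)}\right]\le2+\sum_{k=1}^K2^{k+1}\,\phi p_w2^{-k}=2+2K\phi p_w ,$$
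where the fraction is 0 outside the indicated event.

For each $w$, the gaps $\gamma_w(a^+)-\gamma_w(a)$ sum to at most $h$. Also $\sum_wp_w=4p$. Thus $\mathbb E[\kappa]\le h(4n+8K\phi p)$, and Lemma 3 concludes. □

*Remark 2.* The maximum is taken inside the expectation. One random number therefore bounds the length of every propagation performed by a local search or a tree search, however long and adaptive the search is.

Theorem 1 also applies to the binary part of a larger network. Suppose that the other constraints (disjunctions, chains, ternary inequalities) modify the box $k$ times during a repair, by any rule that only shrinks it. Between two such modifications, the run is a repair scenario of the binary part. The whole repair thus takes at most $k+(k+1)(\tau^*+1)$ passes.

## 4 Repair time for ternary linear inequalities

A third variable lets a move cancel the noise.

**Proposition 1.** *In model (a) with $\phi=4$, there is a network of one binary and one ternary linear inequality with the following property. For every outcome of the noise, some feasible solution and some unit move lead to at least $3U/4$ passes, in which every repair is forced.*

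*Proof.* Take the constraints
$$X-Y\le b_1,\qquad Y-X+Z\le b_2,$$
with $b_1$ and $b_2$ independent and uniform in $[0,U/4]$. Let $\beta_i=\lfloor b_i\rfloor$. The solution $S_0=(\beta_1,0,\beta_1+\beta_2)$ is feasible. Increase $Z$ by one.

The variable $Z$ may no longer decrease, and $Y$ starts at the bottom of its domain. The ternary inequality therefore forces $X\ge Y+\beta_1+1$. The binary inequality then forces $Y\ge X-\beta_1$.

Each of these repairs raises a variable by one unit, and failure occurs only when $X$ must exceed $U$. This takes at least $2(U-\beta_1)\ge3U/2$ filterings, and a pass contains at most two. □

Beyond binary constraints, we must therefore restrict how the start depends on the noise.

## 5 Repair and propagation time for constraints of any arity

We now consider an arbitrary perturbed network, and scenarios with arbitrary thresholds.

### 5.1 Short rounds and the sensitivity of the fixpoint

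Fix a scenario, and let $M=2nh$. We measure progress by
$$\Phi(B)=\sum_w\big(\gamma_w(y_w(B))-\gamma_w(\min D_w)\big)\in[0,M],\qquad\Phi(\emptyset)=M .$$
This quantity can only increase when the box shrinks. Let $V(\theta)=\Phi(B_\tau)$ be its value at the fixpoint. By (P1) and Property 1, $V$ is non-decreasing in $\theta$.

**Lemma 4.** *For every scenario and every $\theta$,*
$$\tau\le1+2M+\sum_{k=1}^K2^{k+1}\big(V(\theta)-V(\theta-2^{-k})\big).$$

*Proof.* At most one round $t<\tau$ produces the empty box. Every other one has progress $\delta_t=\Phi(B_{t+1})-\Phi(B_t)\ge g$. At most $2M$ rounds have $\delta_t>1/2$.

Let $\varepsilon=2^{-k}$, and consider a round with $B_{t+1}\ne\emptyset$ and $\varepsilon/2<\delta_t\le\varepsilon$. We claim that $B_t$ is a fixpoint of the relaxed network, with parameters $\theta-\varepsilon$.

Take a constraint $C$ and a literal $w$. It suffices to find a point of $B_t\cap C(\theta-\varepsilon)$ at which $w\le y_w(B_t)$. Let $x$ minimize $w$ in the non-empty set $B_t\cap C(\theta)$, and let $b$ be the minimum.

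- If $b\le y_w(B_t)$, then $x$ itself is such a point, by (P1).
- Otherwise $b$ is recorded in this round, so $\gamma_w(b)-\gamma_w(y_w(B_t))\le\delta_t\le\varepsilon$. Lower $w$ to $y_w(B_t)$ in $x$. The new point lies in $B_t$, and it lies in $C(\theta-\varepsilon)$ by (P2).

This proves the claim. By Lemma 1, $B_t$ is then contained in the fixpoint reached from $B_0$ at $\theta-\varepsilon$. Hence
$$V(\theta-\varepsilon)\le\Phi(B_t)<\Phi(B_{t+1})\le V(\theta).$$
The intervals $(\Phi(B_t),\Phi(B_{t+1})]$ of these rounds are disjoint and longer than $\varepsilon/2$. There are thus at most $(2/\varepsilon)(V(\theta)-V(\theta-\varepsilon))$ such rounds. Summing over $k$ gives the result. □

### 5.2 Starts that depend on the perturbation

A feasible solution is not independent of the noise, and neither is a node that survives in a search tree. In both cases, however, the set of possible starts only shrinks when the constraints are tightened. This is enough for our purpose.

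**Definition 6** (Nested family). *A nested family is a finite set of scenarios with weights at least 1, all fixed independently of $\theta$, together with a subset $\mathcal A(\theta)$ of admissible scenarios that can only shrink when a parameter increases. The total weight of the family is denoted $\Omega$. The weighted average of $\tau$ over $\mathcal A(\theta)$ is denoted $\bar\tau(\theta)$, and is 0 if $\mathcal A(\theta)$ is empty.*

**Theorem 2.** *For every perturbed network and every nested family,*
$$\mathbb E[\bar\tau]\le1+4nh+4\phi pnhK\,(1+\ln\Omega).$$

*Proof.* For a scenario $s$, let $\Psi_s=M-V_s$. This is a non-increasing function of $\theta$ with values in $[0,M]$. Let $N(\theta)$ be the weight of $\mathcal A(\theta)$, and let $A(\theta)$ be the weighted average of $\Psi_s(\theta)$ over $\mathcal A(\theta)$.

The function $A$ need not be monotone, so we correct it by setting
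$$G(\theta)=A(\theta)+M\ln N(\theta),$$
with $G(\theta)=0$ if $\mathcal A(\theta)$ is empty. Then $0\le G\le M(1+\ln\Omega)$.

Let $\theta'\le\theta$ coordinatewise, with $\mathcal A(\theta)$ non-empty. Write $\langle\cdot\rangle$ for the weighted average over $\mathcal A(\theta)$, and put $\rho=N(\theta)/N(\theta')\le1$. Since $\mathcal A(\theta)\subseteq\mathcal A(\theta')$, we have $A(\theta')\ge\rho\langle\Psi_s(\theta')\rangle$. Hence
$$\langle\Psi_s(\theta')\rangle-A(\theta')\le M(1-\rho)\le M\ln(1/\rho).$$
It follows that
$$0\le\langle V_s(\theta)-V_s(\theta')\rangle=\langle\Psi_s(\theta')\rangle-A(\theta)\le G(\theta')-G(\theta).\tag{3}$$
If $\mathcal A(\theta)$ is empty, then $G(\theta')\ge0=G(\theta)$. So $G$ is non-increasing everywhere.

Averaging Lemma 4 and using (3), we obtain in all cases
$$\bar\tau(\theta)\le1+2M+\sum_{k=1}^K2^{k+1}\big(G(\theta-2^{-k})-G(\theta)\big).$$
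By Lemma 2, each term of the sum has expectation at most $2\phi pM(1+\ln\Omega)$. Substituting $M=2nh$ concludes the proof. □

**Corollary 1.** *Consider a perturbed network on the domain $\{0,\dots,U\}$. Let $R=\phi nm\log U$ in model (a), $R=\phi np\log^2U$ in model (b), and $R=\phi np\log U$ in model (c).*

1. *From any scenario chosen independently of the noise, Algorithm 1 makes $O(R)$ expected passes.*
2. *Let $c$ be a fixed objective whose values differ by at most $\Delta$, and let $\beta\ge0$. Draw a feasible solution $S_0$, if one exists, with probability proportional to $e^{-\beta c(S_0)}$. Apply a move that may depend on $S_0$ and on its own random bits, but not on the noise. The forced repairs take $O(R\,(n\log U+\beta\Delta))$ expected passes.*
3. *Fix in advance a tree of boxes in which each internal node is split into at least two disjoint non-empty boxes. Run plain propagation at the root, and at the children of every node where it does not fail. The ratio of the total number of passes to the number of visited nodes has expectation $O(R\,n\log U)$.*

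*Proof.* For 1, use a single scenario, so that $\Omega=1$.

For 2, condition on the random bits of the move. Use one scenario for each assignment $S_0$, with weight $e^{\beta(\max c-c(S_0))}$, admissible when $S_0$ is feasible. Then $\Omega\le(U+1)^ne^{\beta\Delta}$.

For 3, use one plain scenario of weight 1 for each node, so that $\Omega\le2(U+1)^n$. The root is admissible, and another node is admissible when propagation from the box of its parent does not fail. This family is nested by Property 1. A solver that first intersects the box of a node with the fixpoint of its parent starts between that box and its fixpoint. It thus reaches the same fixpoint in no more rounds. □

*Remark 3.* The dependence on $\phi$ and $\log U$ in the first statement cannot be avoided. In model (a), take $Y\ge(1-\delta)X+b_1$ and $X\ge Y+b_2$, with $\delta\le1/2$ and each $b_i$ uniform in $[\delta U/8,\delta U/4]$. Then $\phi=8/\delta$.

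For $U\ge2\phi$ the network is feasible, and plain propagation must raise $\ell_X$ from 0 to at least $(b_1+b_2)/\delta\ge U/4$. A trip around the cycle multiplies the remaining distance by $1-\delta$, and rounding removes at most 2 more. After $j$ trips, the distance is at least $(1-\delta)^jU/4-2/\delta$. This requires $\Omega(\phi\log(U/\phi))$ passes.

## 6 Networks with unperturbed precedences

In scheduling models, precedences are part of the structure of the problem, and one would not want to perturb them.

**Proposition 2.** *Suppose that the domains are integer intervals. Add to a perturbed network any unperturbed precedences $X-Y\le c$, with integer $c$, that have a common real solution. Theorems 1 and 2 remain valid, with their bounds multiplied by $O(n)$.*

*Proof.* A precedence gives the arcs $X\to Y$ and $-Y\to-X$. When such an arc raises a position from an input $a$, the new position is $a-c$.

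Consider a chain of successive increases, as in step 1 of Lemma 3, that uses only precedence arcs. It cannot repeat a literal, since this would give a cycle whose constants have a negative sum. These arcs also preserve the sign of the literal. Such a chain therefore has fewer than $n$ arcs.

*Theorem 1.* Take $L=(2n+1)n+1$, and define $F_w$ using only closed walks whose last arc is perturbed. In step 1 of Lemma 3, the walk has $(2n+1)n$ arcs, and every $n$ consecutive arcs include a perturbed one. Two perturbed arcs thus have the same head. They delimit a closed walk of the required kind, with positive gain. The rest of Lemma 3 is unchanged. So is the proof of (2), which applies (P2) only to the last arc.

*Theorem 2.* When the precedences are propagated alone, a bound can rise after the first round only if the bound at the tail of the responsible arc rose in the previous round. This holds for any thresholds. By the limit on chains, the precedences alone reach their fixpoint $E(B)$ within $n+1$ rounds from any box $B$.

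Let $T'$ denote a round of the perturbed constraints. Set $B'_0=E(B_0)$ and $B'_{j+1}=E(T'(B'_j))$. By Property 1,
$$B_\tau\subseteq B_{n+1+j(n+2)}\subseteq B'_j .$$
The sequence $(B'_j)$ becomes stationary at some index $\tau'$, on a box fixed by all the constraints, which must be $B_\tau$. Hence $\tau\le(n+2)(\tau'+1)$.

Each $B'_j$ is fixed by the precedences, and $B'_{j+1}\subseteq T'(B'_j)$. The proof of Lemma 4 therefore applies to this sequence and bounds $\tau'$. The proof of Theorem 2 then applies to $\tau'$ without change. □

## 7 Conclusion

Although the fixpoint of bounds propagation is NP-hard to compute, the ordinary queue algorithm reaches it exactly in polynomially many expected passes on perturbed networks, from any start independent of the noise. The same holds on average over a nested family of starts whose total weight is at most exponential. For binary monotone constraints, one polynomial bound covers all feasible solutions and all moves at once. This complements the success guarantee of [6] with a bound on running time. Proposition 1 shows that the uniform bound does not extend to ternary inequalities under right-hand side noise.

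The analysis has two limits. Equations other than precedences must be split into independently perturbed inequalities, so they do not remain exact. Moreover, we bound only the forced part of a repair. Whether the number of random choices made for disjunctions and ternary inequalities admits a comparable bound remains open.
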